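# Decomposing binary forms over the base field: undecidability over $\mathbb Q(u,v)$ and NP-hardness over $\mathbb Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a binary form of degree $D$ over a field is the least number of $D$-th powers of linear forms, defined over that field, whose span contains it. If algebraic extensions are allowed, a shortest decomposition can be computed in a softly linear number of arithmetic operations. We study the problem of deciding whether an extension is needed.

We prove that this problem is undecidable over the rational function fields $\mathbb Q(u,v)$ and $\mathbb R(u,v)$, even for forms of one fixed degree with coefficients in $\mathbb Z[u,v]$. More precisely, every computably enumerable set of integers is the set of parameters for which the members of a polynomial family of binary forms need no extension. Hence, over these fields, neither the rank nor the algebraic degree of a binary form is computable. For forms with integer coefficients and varying degree, we prove that the same problem over $\mathbb Q$ is NP-hard.

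## 1. Introduction

A symmetric tensor can be viewed as a homogeneous polynomial, and its decompositions as expressions of this polynomial by powers of linear forms. Finding a shortest expression is hard in general. Two variables form the classical tractable case, which has been understood over $\mathbb C$ since Sylvester (1851). We show that the tractability depends on the field, to the point that over some familiar fields there is no algorithm at all.

**Binary form decomposition.** Let $\mathbb K$ have characteristic zero and let $f\in\mathbb K[x,y]$ be a form of degree $D$. For an extension $\mathbb L$ of $\mathbb K$, let $\operatorname{rk}_{\mathbb L}f$ be the least $r$ such that

$$f=\sum_{j=1}^r\lambda_j(\alpha_jx+\beta_jy)^D,\qquad \lambda_j,\alpha_j,\beta_j\in\mathbb L. \tag{1}$$

We write $\operatorname{rk}f$ when $\mathbb L$ is the algebraic closure of $\mathbb K$.

**Previous work.** The number $\operatorname{rk}f$ is determined by the kernels of Hankel matrices (Sylvester, 1851; Comas and Seiguer, 2011). Bender, Faugère, Perret and Tsigaridas (2018) compute a symbolic decomposition of length $r=\operatorname{rk}f$ in softly linear arithmetic time. They bound the degree of the algebraic numbers in it by $\min(r,D-r+1)$, and they show that some forms attain this bound. Their method does not find the least degree needed for a given form, and they leave decompositions over the base field aside. Reznick (2013) and Reznick and Tokcan (2017) study how $\operatorname{rk}_{\mathbb L}f$ varies with $\mathbb L$.

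For tensors of order three, computing the rank is as hard as solving polynomial systems over the field (Schaefer and Štefankovič, 2016; Shitov, 2016), and Shitov also treats symmetric tensors. This gives undecidability wherever Hilbert's tenth problem is undecidable, for example over real rational function fields (Denef, 1978) and, by a recent preprint that we do not use, over $\mathbb Q$ (OpenAI, 2026). These reductions store the system in a tensor of large dimension, so they do not apply to binary forms.

Our forms lead to the Hilbert–Kamke system $\sum_it_i^l=b_l$, $1\le l\le k$ (Kamke, 1921; Arkhipov, 1984). Gandikota, Ghazi and Grigorescu (2018) prove that such systems are NP-hard when the $t_i$ must be chosen from a list given in the input. In our problem the $t_i$ range over the whole field. We know of no earlier undecidability result for the rank of binary forms, and of no earlier hardness result for it over $\mathbb Q$.

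**Formulation of the problem.** For each decomposition (1) of length $\operatorname{rk}f$, consider the largest degree over $\mathbb K$ of its parameters. The least of these numbers is the *algebraic degree* of $f$. It equals one exactly when $\operatorname{rk}_{\mathbb K}f=\operatorname{rk}f$. We ask whether this equality can be decided.

**Main results.** For every computably enumerable $S\subseteq\mathbb Z$ we construct a binary form $f_N$ with coefficients in $\mathbb Z[N,u,v]$ such that, for all integers $N$,

$$\operatorname{rk}_{\mathbb K}f_N=\operatorname{rk}f_N\iff N\in S.$$

This holds for every field $\mathbb K$ between $\mathbb Q(u,v)$ and $\mathbb F(u,v)$, where $\mathbb F$ is formally real (Theorem 16). So the problem is undecidable, in a fixed degree, over rational function fields in two or more variables over $\mathbb Q$ or $\mathbb R$ (Corollary 17). Over $\mathbb Q$, with the degree as part of the input, it is NP-hard (Theorem 22).

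Both proofs use power sums that force the $t_i$ into small clusters. Over function fields, nested clusters express the set of squares, sums of sets and intersections of sets. These operations suffice to encode Diophantine equations. The main difficulty is to obtain exact solutions for the positive instances. We use a variant of the identity of Hilbert (1909) over $\mathbb Q(u,v)$, and the circle method over $\mathbb Q$.

We do not settle decidability over $\mathbb Q$ or $\mathbb Q(u)$, and we do not estimate the fixed degree.

**Organization of the paper.** Section 2 relates ranks to power sums and states the main results that we quote. Section 3 builds the systems of power sums over function fields. Section 4 proves undecidability (Section 4.1) and NP-hardness (Section 4.2).

**Notation.** For a tuple $t$ and a polynomial $Q$, put $Q[t]=\sum_iQ(t_i)$ and $p_l(t)=\sum_it_i^l$. Let $V_m$ be the space of polynomials in $\mathbb Q[X]$ of degree at most $m$ with zero constant term. Put $T_{j,l}(Q)=Q^{(l)}(j)/l!$.

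## 2. Preliminaries

### 2.1. Decompositions and power sums

Let $r>k\ge1$ and $b\in\mathbb K^k$. Define $h_0,\dots,h_k$ by $\sum_jh_jz^j\equiv\exp(\sum_{l\le k}b_lz^l/l)\bmod z^{k+1}$. Put $D=r+k-1$ and

$$f_{r,b}=\sum_{j=0}^k\binom{D}{r-1+j}h_j\,x^{r-1+j}y^{k-j}.$$

The next lemma is a case of Sylvester's theorem.

**Lemma 1.** *We have $\operatorname{rk}f_{r,b}=r$. For an extension $\mathbb L$ of $\mathbb K$, we have $\operatorname{rk}_{\mathbb L}f_{r,b}=r$ if and only if some $t\in\mathbb L^r$ with distinct entries satisfies*

$$p_l(t)=b_l\qquad(1\le l\le k). \tag{2}$$

*Proof.* Write a decomposition as a multiple of $x^D$ plus terms $\lambda_i(t_ix+y)^D$ with distinct $t_i$. Since $r-1<D$, the sum $\sum_i\lambda_it_i^m$ is $0$ for $m<r-1$ and is $1$ for $m=r-1$. By the Vandermonde determinant there are at least $r$ points $t_i$.

If the length is $r$, there is no multiple of $x^D$, and $\lambda_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. For these weights,

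$$\sum_{m\ge0}\sum_i\lambda_it_i^mz^m=\frac{z^{r-1}}{\prod_i(1-t_iz)}=z^{r-1}\exp\Big(\sum_{l\ge1}p_l(t)\frac{z^l}{l}\Big).$$

So they give a decomposition exactly when (2) holds.

By Newton's identities, (2) prescribes only the $k$ coefficients of $\prod_i(X-t_i)$ that follow the leading one. The constant term is free, and a general choice makes the polynomial square-free. Thus $\operatorname{rk}f_{r,b}=r$. ∎

**Example.** For $r=3$ and $b=(0,2)$, the tuple $(1,-1,0)$ gives $x^4+6x^2y^2=\frac12(x+y)^4+\frac12(y-x)^4-y^4$. For $b=(0,-2)$ we get $6x^2y^2-x^4$, which has rank three but no real decomposition of that length. ◇

### 2.2. Clusters

**Lemma 2.** *Let $t$ be the concatenation of the tuples $j+\epsilon_j\tau_j$, $0\le j\le n$, where $\tau_j$ has $n_j$ entries. Then*

$$Q[t]=\sum_jn_jQ(j)+\sum_j\sum_{l\ge1}\epsilon_j^l\,p_l(\tau_j)\,T_{j,l}(Q). \tag{3}$$

*If $m_0+\dots+m_n=m$, the forms $T_{j,l}$ with $1\le l\le m_j$ are a basis of the dual of $V_m$.*

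*Proof.* The first claim is Taylor's formula. The second is Hermite interpolation for $Q'$. ∎

### 2.3. Sums of squares and diagonal systems

**Proposition 3** (Artin, 1927; Pourchet, 1971; Colliot-Thélène and Jannsen, 1991). *An element of $\mathbb Q(u)$, respectively $\mathbb Q(u,v)$, that takes no negative value at real points is a sum of five, respectively eight, squares in that field.*

**Proposition 4** (Wooley, 2012, Theorems 1.1 and 9.1). *Fix $k\ge3$ and $\varepsilon>0$.*

*(a) The number of integer tuples in $[-B,B]^{2k(k+1)}$ with prescribed $p_1,\dots,p_k$ is $O(B^{3k(k+1)/2+\varepsilon})$, uniformly in the prescribed values.*

*(b) Consider a system $\sum_{i=1}^mc_{li}x_i^l=0$, $1\le l\le k$, with nonzero integer coefficients and $m\ge2k^2+2k+1$. Suppose that it has nonsingular solutions over $\mathbb R$ and over every $\mathbb Q_\ell$. Then its number of integer solutions in $[-B,B]^m$ is asymptotic to a positive multiple of $B^{m-k(k+1)/2}$.*

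Part (a) follows from Wooley's mean value estimate by orthogonality and the triangle inequality.

## 3. The Construction

Put $K_0=\mathbb Q(u,v)$ and $K=\mathbb R(u,v)$. We measure size in two ways.

First, let $\nu$ be the order of vanishing along $v=0$ on $K$. Its valuation ring is $\mathcal O=\mathbb R(u)+\mathfrak m$, where $\mathfrak m$ is the maximal ideal. Since $\mathbb R(u)$ is formally real,

$$\nu\Big(\sum_ic_iz_i^2\Big)=2\min_i\nu(z_i)\qquad(z_i\in K,\ c_i\in1+\mathfrak m). \tag{4}$$

Second, an inequality between rational functions is meant pointwise, at all real points outside a proper algebraic subset. Put

$$\mathbb B=\{z\in K_0:|z|\le1\},\qquad \mathbb B_u=\mathbb B\cap\mathbb Q(u).$$

A claim holds *for small $\sigma$* if it holds for all $\sigma\in K_0^*$ that satisfy a condition $\nu(\sigma)\ge M$ and finitely many conditions $|\sigma|\le|z_i|$, where $M\in\mathbb N$ and $z_i\in K_0^*$. Such a $\sigma$ always exists: take $(1+v^{-2M}+\sum_iz_i^{-2})^{-1}$.

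### 3.1. Gadgets

A gadget fixes the first $k-1$ power sums and uses the $k$-th as its output.

**Definition 5.** A *gadget of order $k$* is a triple $(n,b,\gamma)$ with $n\ge1$, $b\in(K_0\cap\mathcal O)^k$ and $0\ne\gamma\in K_0\cap\mathcal O$. We put $b(a)=(b_1,\dots,b_{k-1},b_k+\gamma a)$.

- It is *sound* for $Y\subseteq\mathbb R(u)$ if there is a threshold $M\ge0$ with the following property. Every $t\in\mathcal O^n$ with $\nu(p_l(t)-b_l)\ge M$ for all $l<k$ satisfies $p_k(t)\in b_k+\gamma(Y+\mathfrak m)$.
- It is *complete* for $Y^\circ\subseteq\mathbb Q(u)$ *up to* $C\ge k$ if there are $R,\theta\in K_0^*$ with the following property. For every $a\in Y^\circ$, the vector $b(a)$ extends to some $\beta\in K_0^C$ such that each element of $\beta+\theta\mathbb B^C$ equals $(p_1(t),\dots,p_C(t))$ for some $t\in(R\mathbb B)^n$ with distinct entries.

**Definition 6.** Let $Y\subseteq\mathbb R(u)$, and let $Y^\circ\subseteq z\mathbb B_u$ for some $z\in\mathbb Q(u)^*$. The pair $(Y^\circ,Y)$ is *representable in order $k$* if, for every $C\ge k$, some gadget of order $k$ is sound for $Y$ and complete for $Y^\circ$ up to $C$. It is *representable* if this holds for some $k\ge3$.

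### 3.2. Adjusting the power sums

We adapt the convexity proof of Hilbert's identity. The partition of Prouhet (1851) then makes the entries distinct.

**Lemma 7.** *For every $C$ there are $n\ge1$, $b\in\mathbb Q^C$ and $R\in\mathbb Q_{>0}$ such that each element of $b+2\mathbb B^C$ equals $(p_1(t),\dots,p_C(t))$ for some $t\in(R\mathbb B)^n$ with distinct entries.*

*Proof.* Let $Z=(Z_1,\dots,Z_{C+8})$. For $d\in\mathbb R^{C+9}$, put $\ell_d=d_0+\sum_id_iZ_i$ and

$$\Phi(d)=(\ell_d,\ell_d^2,\dots,\ell_d^C)\in\bigoplus_{l=1}^C\mathbb R[Z]_{\le l}.$$

The coordinates of $\Phi$ are nonzero multiples of distinct nonconstant monomials in $d$. The mean $\bar\Phi$ of $\Phi$ under the standard Gaussian measure has components $\pi_l(\sum_iZ_i^2)$, where the $\pi_l$ are rational polynomials.

The point $\bar\Phi$ is interior to the convex hull of $\Phi(\mathbb Q^{C+9})$. Otherwise, a separating affine function would give a nonzero nonnegative polynomial in $d$ whose mean is at most zero. So, for a small rational $\eta>0$, the point $\bar\Phi+\eta(Z_1,\dots,Z_C)$ is a convex combination of rational points $\Phi(d)$. The weights can be taken rational. Clearing their denominators gives rational affine forms $\ell_0,\dots,\ell_{m-1}$, with repetitions and with $m\ge2$, such that

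$$\sum_i\ell_i^{\,l}=m\,\pi_l\Big(\sum_iZ_i^2\Big)+m\eta Z_l\qquad(1\le l\le C). \tag{5}$$

Given $\xi\in\mathbb B^C$, put $Z_l=\xi_l/C$ for $l\le C$. By Proposition 3 we can choose the other eight coordinates in $K_0$ so that $\sum_iZ_i^2=1$. Then $|\ell_i(Z)|\le R_0$ for an integer $R_0\ge1$ that does not depend on $\xi$.

Let $U_i$ be the set of integers in $[0,m^{C+1})$ whose digit sum in base $m$ is $i$ modulo $m$. By Prouhet's theorem, the power sums of $U_i$ with exponents $0,\dots,C$ do not depend on $i$. Let $t$ consist of the elements $\ell_i(Z)+3R_0j$ with $0\le i<m$ and $j\in U_i$. They are distinct and bounded by a constant.

By (5) and the binomial formula, $(p_l(t))_{l\le C}$ is a rational affine function of $\xi$. Its linear part is triangular with nonzero diagonal. So its image contains $b'+\theta\mathbb B^C$ with $b'\in\mathbb Q^C$ and $\theta\in\mathbb Q_{>0}$. Finally, multiply all the entries by an integer larger than $2/\theta$. ∎

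For $k\le C$, the gadget $(n,(b_1,\dots,b_k),1)$ is complete for $\mathbb B_u$, and it is trivially sound for $\mathbb R(u)$. Hence $(\mathbb B_u,\mathbb R(u))$ is representable in every order.

### 3.3. Joining two gadgets

Let $G_j=(n_j,b_j,\gamma_j)$, $j=0,1$, be gadgets of coprime orders $k_0>k_1\ge2$. We place a small copy of $G_j$ at the point $j$.

Put $m=k_0+k_1-2$. Define $A\in V_{m+1}$ and $B\in V_{m+2}$ by

$$A'=X^{k_0-1}(X-1)^{k_1-1},\qquad B'=XA'.$$

Both are killed by $T_{j,l}$ for $1\le l<k_j$. The numbers $\kappa_j=T_{j,k_j}(A)$ are nonzero, while $T_{0,k_0}(B)=0$ and $T_{1,k_1}(B)=\kappa_1$.

By coprimality there are $\lambda_0,\lambda_1\in K_0^*$ with $\kappa_0\gamma_0\lambda_0^{k_0}=\kappa_1\gamma_1\lambda_1^{k_1}$. For small $\sigma$, put

$$\epsilon_0=\lambda_0\sigma^{k_1},\qquad \epsilon_1=\lambda_1\sigma^{k_0},\qquad \delta=\kappa_0\gamma_0\epsilon_0^{k_0}=\kappa_1\gamma_1\epsilon_1^{k_1},$$

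$$\Lambda(Q)=n_1Q(1)+\sum_j\sum_{l\ge1}\epsilon_j^l\,b_{j,l}\,T_{j,l}(Q).$$

Here the $b_{j,l}$ with $l>k_j$ are fixed rational numbers, equal to zero unless stated otherwise. For $k\in\{m+1,m+2\}$ we get a gadget

$$\big(n_0+n_1,\ (\Lambda(X^l))_{1\le l\le k},\ k\delta\big).$$

We call it $G^+$ if $k=m+1$, and $G^\cap$ if $k=m+2$.

**Lemma 8 (Soundness).** *Let $G_j$ be sound for $Y_j$ and let $\sigma$ be small. If $k_1\ge3$, then $G^+$ is sound for $Y_0+Y_1$ and $G^\cap$ is sound for $(-Y_0)\cap Y_1$. The claim for $G^\cap$ also holds if $k_1=2$ and $\nu(\gamma_0)=\nu(\gamma_1)$.*

*Proof.* Let $k$ be the order of the new gadget. In every case $k-1\ge k_0+1\ge4$. Let $M_j$ be the threshold of $G_j$, and put $e_j=\nu(\epsilon_j)$. We have $\nu(\delta)=k_je_j+\nu(\gamma_j)$. So, for small $\sigma$,

$$e_0\le e_1,\qquad 2e_1\le k_0e_0,\qquad e_j>M_j+\nu(\gamma_0\gamma_1).$$

Take the threshold $\nu(\delta)+1$, and let $t$ meet it. Then

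$$Q[t]-\Lambda(Q)\in\delta\mathfrak m\qquad(Q\in V_{k-1}). \tag{6}$$

For $Q=X^2(X-1)^2$ this gives $\nu(Q[t])\ge2e_0$. By (4), each entry of $t$ lies in $\epsilon_0\mathcal O$ or in $1+\epsilon_0\mathcal O$. Taking $Q=X$ and reducing modulo $\mathfrak m$ shows that exactly $n_1$ entries are of the second kind. Write them as $1+\zeta_i$.

Next take $Q\in V_{k_0+1}$ with $Q'=X^{k_0-1}(X-1)$. This $Q$ is divisible by $X^{k_0}$, and $Q(1+\zeta_i)-Q(1)\in\frac12\zeta_i^2(1+\mathfrak m)$. By (6), the sum of these differences has valuation at least $\min(k_0e_0,2e_1)=2e_1$. So $\nu(\zeta_i)\ge e_1$ by (4). Thus $t$ consists of two clusters $j+\epsilon_j\tau_j$ with $\tau_j\in\mathcal O^{n_j}$.

Apply (3) and (6) to the basis of $V_m$ dual to the $T_{j,l}$ with $l<k_j$. For $l<k_j$ we get

$$\nu\big(\epsilon_j^l(p_l(\tau_j)-b_{j,l})\big)\ge\min(k_0e_0,k_1e_1)\ge k_je_j-\nu(\gamma_0\gamma_1).$$

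So $\tau_j$ meets the threshold $M_j$. Hence $p_{k_j}(\tau_j)\in b_{j,k_j}+\gamma_j(a_j+\mathfrak m)$ for some $a_j\in Y_j$. Since $\epsilon_j^{k_j+1}\in\delta\mathfrak m$, formula (3) gives

$$A[t]-\Lambda(A)\in\delta(a_0+a_1+\mathfrak m),\qquad B[t]-\Lambda(B)\in\delta(a_1+\mathfrak m).$$

For $G^+$ we conclude by (6), because $(m+1)A-X^{m+1}\in V_m$. For $G^\cap$, condition (6) applies to $A$ and forces $a_0=-a_1$. We then use $(m+2)B-X^{m+2}\in V_{m+1}$. ∎

In the next two proofs, $O(\sigma^e)$ denotes an element of $z\sigma^e\mathbb B$, where $z\in K_0$ depends neither on $\sigma\in\mathbb B$ nor on the outputs $a_0,a_1$.

Given $a_0,a_1=O(1)$, let $\Psi:V_{m+2}\to K_0$ be the linear map with

$$\Psi(V_m)=0,\qquad \Psi(A)=\delta(a_0+a_1),\qquad \Psi(B)=\delta a_1.$$

Then

$$\Psi=\sum_j\epsilon_j^{k_j}\gamma_ja_jT_{j,k_j}+\sum_j\sum_{l<k_j}c_{j,l}T_{j,l},\qquad c_{j,l}=O(\sigma^{k_0k_1}). \tag{7}$$

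Indeed, the first sum has the required values at $A$ and $B$, where the second sum vanishes. Evaluation on the dual basis of $V_m$ determines the $c_{j,l}$.

**Lemma 9 (Completeness).** *Let $G_j$ be complete for $Y_j^\circ$ up to $C\ge m+2$. For small $\sigma$, the gadget $G^+$ is complete for $Y_0^\circ+Y_1^\circ$, and $G^\cap$ is complete for $(-Y_0^\circ)\cap Y_1^\circ$, both up to $C$.*

*Proof.* Let $a_j\in Y_j^\circ$, and take $R_j,\theta_j,\beta_j$ from Definition 5. The entries of $\beta_j$ are power sums of a tuple bounded by $|R_j|$. So they are $O(1)$, and so is $a_j$.

We look for clusters $j+\epsilon_j\tau_j$ such that $Q[t]=\Lambda(Q)+\Psi(Q)$ on $V_{m+2}$. This gives the output $a_0+a_1$ for $G^+$. If $a_0=-a_1$, it gives the output $a_1$ for $G^\cap$.

Prescribe $p_l(\tau_j)=\beta_{j,l}+\theta_j\xi_{j,l}$ for $l\le C$, with $\xi_{j,l}=0$ for $l>k_j$. By (3) and (7), we need the following identity on $V_{m+2}$:

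$$\sum_j\sum_{l\le k_j}\epsilon_j^l\theta_j\xi_{j,l}T_{j,l}=\sum_j\sum_{l<k_j}c_{j,l}T_{j,l}-\sum_j\sum_{l=k_j+1}^{m+2}\epsilon_j^l(\beta_{j,l}-b_{j,l})T_{j,l}.$$

The forms on the left are a basis of the dual of $V_{m+2}$. The coefficients of the last sum are $O(\sigma^{k_0k_1+1})$. So the unique solution has $\epsilon_j^l\xi_{j,l}=O(\sigma^{k_0k_1})$ for $l<k_j$, and $\epsilon_j^{k_j}\xi_{j,k_j}=O(\sigma^{k_0k_1+1})$. In both cases $\xi_{j,l}=O(\sigma)$.

For small $\sigma$ we therefore have $|\xi_{j,l}|\le\frac12$, and also $|\epsilon_j|\le1$ and $|\epsilon_jR_j|\le\frac13$. The tuples $\tau_j$ then exist, and the entries of $t$ are distinct and lie in $2\mathbb B$.

We may still add any $\xi'\in\frac12\mathbb B^C$ to $\xi_0$. This changes $p_l(t)$ by exactly $\epsilon_0^l\theta_0\xi'_l$. Hence Definition 5 holds with $\theta=\epsilon_0^C\theta_0/2$. ∎

### 3.4. Representing the squares

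**Lemma 10.** *The pair $(\{z^2:z\in\mathbb B_u\},\{z^2:z\in\mathbb R(u)\})$ is representable in order $7$.*

*Proof.* Fix $C\ge7$. Let $G_0$ be the gadget of order $5$ given by Lemma 7, and use all $C$ numbers $b_{0,l}$ of that lemma in $\Lambda$. Let $G_1=(2,(0,0),2)$. If $t\in\mathcal O^2$ and $t_1+t_2\in\mathfrak m$, then $p_2(t)/2\equiv t_1^2\bmod\mathfrak m$. So $G_1$ is sound for the squares, and by Lemma 8 so is $G^\cap$.

Since $G_1$ is not complete, we check completeness of $G^\cap$ directly. Here $\epsilon_0=\lambda_0\sigma^2$ and $\epsilon_1=\lambda_1\sigma^5$. Let $z\in\mathbb B_u$, and use (7) with $a_1=-a_0=z^2$. Put $z'=z$ if $z\ne0$, and $z'=\sigma^3$ otherwise. Take

$$\tau_1=(\zeta+z',\zeta-z'),\qquad \zeta=c_{1,1}/(2\epsilon_1)=O(\sigma^5).$$

Prescribe $p_l(\tau_0)=b_{0,l}+\xi_l$. As a first choice, take $\xi_l=c_{0,l}/\epsilon_0^l=O(\sigma^2)$ for $l\le4$, take $\xi_5=a_0$, and take $\xi_l=0$ for $l>5$. For $Q\in V_7$, the difference $Q[t]-\Lambda(Q)-\Psi(Q)$ is then

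$$2\epsilon_1^2(\zeta^2+z'^2-z^2)T_{1,2}(Q)+\sum_{l\ge3}\epsilon_1^lp_l(\tau_1)T_{1,l}(Q)=O(\sigma^{15}).$$

For $Q=X^l$ with $l\le7$, we remove this error by changing $\xi_l$ by $O(\sigma^{15-2l})=O(\sigma)$. For small $\sigma$ the corrected $\xi$ lies in $\frac32\mathbb B^C$. Lemma 7 supplies $\tau_0$ and leaves a margin of $\frac12\mathbb B^C$. We conclude as in Lemma 9. ∎

### 3.5. Correctness of the construction

**Proposition 11.** *Representable pairs are closed under componentwise sums, under componentwise intersections, and under the maps $a\mapsto\alpha a+\alpha'$ with $\alpha,\alpha'\in\mathbb Q(u)$ and $\alpha\ne0$. They remain representable if $Y^\circ$ is shrunk or $Y$ is enlarged.*

*Moreover, let $(Y^\circ,Y)$ be representable with $Y^\circ\ne\emptyset$. Then there is a gadget $(r,b,\gamma)$ of order $k<r$ such that, for all $a\in\mathbb Q(u)$,*

$$a\in Y^\circ\ \Longrightarrow\ \operatorname{rk}_{K_0}f_{r,b(a)}=r\ \Longrightarrow\ \operatorname{rk}_{K}f_{r,b(a)}=r\ \Longrightarrow\ a\in Y.$$

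*Proof.* Shrinking and enlarging are immediate. For an affine map, replace $\gamma$ by $\gamma/\alpha$ and $b_k$ by $b_k-\gamma\alpha'/\alpha$.

Suppose that a pair is representable in order $k\ge3$, with $Y^\circ\subseteq z\mathbb B_u$, and let $q>2k$ be prime. Join it with $(z\mathbb B_u,\mathbb R(u))$, represented in order $q-k$. By Lemmas 8 and 9, the gadgets $G^\cap$ represent the original pair in order $q$. So any two pairs can be represented in distinct prime orders. The same lemmas then give their sum and, after a change of sign, their intersection.

For the last claim, take a gadget that is complete up to $k+1$. The set $\beta+\theta\mathbb B^{k+1}$ is Zariski dense, so $r\ge k+1$. The first two implications follow from completeness and Lemma 1. For the third, a solution $t\in K^r$ has $p_2(t)=b_2\in\mathcal O$, so $t\in\mathcal O^r$ by (4). Soundness gives $a\in Y+\mathfrak m$, and hence $a\in Y$. ∎

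## 4. Complexity

### 4.1. Undecidability over rational function fields

The outputs of a gadget are bounded, so we must encode integers by bounded functions. As in Denef (1978), we use the multiples of a point on an elliptic curve and read an integer from a local expansion.

#### 4.1.1. Representing the integers

Let $E$ be the curve $Z^2=d(X)$, where $d(X)=X(X+1)(X-2)$. Its $j$-invariant $2^67^3/9$ is not an integer, so $E$ has no complex multiplication. The standard facts that we use about elliptic curves are in Silverman (2009).

Define $L_n\in\mathbb Q(X)$ by $X(nP)=L_n(X(P))$, and let $n$ be odd. For $e\in\{-1,0,2\}$, the quotient $(L_n-e)/(X-e)$ is a square in $\mathbb Q(X)$. This follows from the $2$-descent homomorphism on the twist of $E$ by $d(X)$. Comparing signs shows that $L_n$ maps $[-1,2]$ into itself. Also, $L_n$ has a simple zero at $0$, and the identity $L_n'^2\,d(X)=n^2d(L_n)$ gives

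$$L_n=n^2X+\frac{n^4-n^2}{6}X^2+O(X^3). \tag{8}$$

Put $w=(2u^2-1)/(u^2+1)$. Its real values lie in $[-1,2]$. Put $\mathcal L=\{L_n(w):n\text{ odd}\}$.

**Lemma 12.** *The pair $(\mathcal L,\mathcal L)$ is representable.*

*Proof.* Consider the conditions

$$a=e+(w-e)z_e^2\qquad(e=-1,0,2). \tag{9}$$

Each $a\in\mathcal L$ satisfies them with $z_e\in\mathbb Q(u)$ and $z_e^2\le3/|w-e|$. In particular $|z_e|\le2+2(w-e)^{-2}$. By Lemma 10 and Proposition 11, it suffices to show that every solution $a$ of (9) over $\mathbb R(u)$ lies in $\mathcal L$.

Each $w-e$ has a simple pole at $u=\sqrt{-1}$, and at most one $z_e$ is zero. So two of the functions $a-e$ have odd order at this point. They cannot both vanish there, so $a$ has a pole there. In particular, $a$ is not constant.

Let $\Gamma$ be the smooth projective complex curve given by

$$s^2=d(w)=-9u^2(2u^2-1)/(u^2+1)^3.$$

It has genus one. Take the point over $u=\sqrt{-1}$ as its origin. Then $\phi_0=(w,s)$ and $\phi=(a,sz_{-1}z_0z_2)$ are isogenies from $\Gamma$ to $E$. The group $\operatorname{Hom}(\Gamma,E)$ is infinite cyclic, and $\phi_0$ generates it because $\deg\phi_0=2$. Hence $\phi=n\phi_0$ and $a=L_n(w)$.

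At $u=1/\sqrt2$, the order of $a$ is odd and the order of $a+1$ is even, so $a$ vanishes there. Both isogenies therefore send the point over $1/\sqrt2$ to $(0,0)$, which has order two. So $n$ is odd. ∎

#### 4.1.2. Representing the order of vanishing

Fix $J\ge1$. Choose a point $P\in E(\mathbb R)$ of odd prime order $q$ such that $\chi=X(P+(0,0))$ has degree at least $J$ over $\mathbb Q$. This is possible because $E(\mathbb R)$ contains a circle, while $E$ has only finitely many torsion points of bounded degree. The point $P+(0,0)$ lies on the bounded real component, so $-1<\chi<0$. For odd $n$ we have $L_n(\chi)=0$ exactly when $q\mid n$.

Choose $u_0\in\mathbb R$ with $w(u_0)=\chi$. Let $\Pi$ be the minimal polynomial of $\chi$, scaled by a rational number so that $\rho=\Pi(w)$ lies in $\mathbb B_u$. Since $u_0\ne0$, the function $\rho$ has a simple zero at $u_0$. Put

$$I_j=\{a\in\mathbb R(u):\operatorname{ord}_{u_0}a\ge j\},\qquad I_j^\circ=\{a\in\mathbb B_u:\ \sup\nolimits_{\mathbb R}|a/\rho^j|<\infty\}.$$

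Let $g\in\mathbb Q(X)$ satisfy $|g|\le R$ on $[-1,2]$, where $R$ is a positive rational number. Then

$$g(w)\in I_j\ \Longrightarrow\ g(w)\in R\,I_j^\circ, \tag{10}$$

because in this case $\Pi^j$ divides the numerator of $g$.

**Lemma 13.** *The pair $(I_j^\circ,I_j)$ is representable for every $j\ge0$.*

*Proof.* Add five scaled copies of the pair of Lemma 10. By Proposition 3, this shows that

$$\big(\{a\in\mathbb Q(u):0\le a\le z^2\},\ \{a\in\mathbb R(u):a\ge0\}\big) \tag{11}$$

is representable for every $z\in\mathbb Q(u)^*$. Intersecting two affine images of (11) expresses $-1\le a\le1$. This proves the case $j=0$.

Assume the claim for $j$. Multiply (11), with $z=1+\rho^{-2j-2}$, by $\rho^{j+1}$, and intersect the result with $(2I_j^\circ,I_j)$. Call this pair $(U^\circ,U)$. A nonzero nonnegative function has even order at $u_0$. So a nonzero element of $U$ has order at least $j$ and congruent to $j+1$ modulo $2$. Thus $U-U\subseteq I_{j+1}$.

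Let $a\in I_{j+1}^\circ$. Then $h=a/\rho^{j+1}$ is continuous on $\mathbb P^1(\mathbb R)$. By the Stone–Weierstrass theorem, some rational polynomial $g$ in $1/(1+u^2)$ and $u/(1+u^2)$ satisfies $|h|\le g\le|h|+1$. Put $a_\pm=\rho^{j+1}(g\pm h)/2$. Then $a_\pm\in2I_j^\circ$ and

$$0\le(g\pm h)/2\le2/|\rho|^{j+1}\le z^2.$$

So $a_\pm\in U^\circ$, and $a=a_+-a_-$ lies in $U^\circ-U^\circ$. ∎

**Corollary 14.** *Put $W=L_q(w)$ and $\mathcal M=\{L_n(W):n\text{ odd}\}$. Then $(\mathcal M,\mathcal M)$ is representable.*

*Proof.* We have $\mathcal M=\mathcal L\cap I_1$, and $\mathcal M\subseteq2I_1^\circ$ by (10). Apply Lemmas 12 and 13. ∎

#### 4.1.3. The reduction

The next lemma adapts Büchi's idea of using second differences of squares. Since fourth powers are available, three squares suffice.

**Lemma 15.** *Let $S\subseteq\mathbb Z$ be computably enumerable. There is a finite system with rational coefficients,*

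$$\sum_ic_{ji}n_i^2=g_j+g'_jN,\qquad \sum_i\Big(c_{ji}\frac{n_i^4-n_i^2}{6}+c'_{ji}n_i^2\Big)=g''_j\qquad(0\le j<J), \tag{12}$$

*that is solvable in odd integers $n_i$ exactly when the integer $N$ lies in $S$.*

*Proof.* The set $S$ is Diophantine (Matiyasevich, 1970). Introduce auxiliary unknowns and use $4ab=(a+b)^2-(a-b)^2$. This defines $S$ by equations that are linear in $N$, in the unknowns and in their squares. Writing each unknown as $(n-1)/2$, we may let the unknowns range over the odd integers.

For each unknown $n$, add two odd unknowns $n_-,n_+$ and the equations

$$n_-^2+n_+^2-2n^2=8,\qquad n_-^4+n_+^4-2n^4-48n^2=32.$$

They say that $\{n_-^2,n_+^2\}=\{(n-2)^2,(n+2)^2\}$. Hence $(n_+^2-n_-^2)/8=\pm n$. Substituting this expression for every linear occurrence of $n$ preserves solvability. The two added equations take the shape (12) when we subtract the first from the second and divide the result by $6$.

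Every other equation now has the first shape in (12), and we may take its $c_{ji}$ to be integers. Give it a partner of the second shape, with $g''_j=0$, in which the terms $c'_{ji}n_i^2$ are $(n'^2-n''^2)/8$ for two new odd unknowns. This expression takes every integer value, and $(n_i^4-n_i^2)/6$ is an integer. So the partner imposes no condition. ∎

**Theorem 16.** *Let $S\subseteq\mathbb Z$ be computably enumerable. There are an integer $r$ and a binary form $f_N$ with coefficients in $\mathbb Z[N,u,v]$ such that the following holds. Let $\mathbb F$ be a formally real field and let $\mathbb Q(u,v)\subseteq\mathbb K\subseteq\mathbb F(u,v)$. Then, for every $N\in\mathbb Z$, we have $\operatorname{rk}f_N=r$, and*

$$\operatorname{rk}_{\mathbb K}f_N=r\iff N\in S.$$

*Proof.* Take the system (12), and choose $\chi$ and $W$ for this value of $J$. Put $\mu=\operatorname{ord}_{u_0}W\ge1$ and

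$$\omega_i=\sum_jw^j(c_{ji}+c'_{ji}W),\qquad a_N=\sum_jw^j\Big(g_jW+g'_j\frac{NW}{1+N^2W^2}+g''_jW^2\Big).$$

For odd integers $n_i$, let $\Phi=a_N-\sum_i\omega_iL_{n_i}(W)$. This is a rational function of $w$ with rational coefficients. On $[-1,2]$ it is bounded by an integer $R$ that depends neither on $N$ nor on the $n_i$. By (8),

$$\Phi\equiv W\sum_jA_jw^j+W^2\sum_jB_jw^j\pmod{I_{3\mu}},$$

where $A_j,B_j\in\mathbb Q$ are the right sides minus the left sides of (12).

If $\Phi\in I_{3\mu}$, then $\sum_jA_j\chi^j=0$. As $\chi$ has degree at least $J$, all the $A_j$ vanish. The same argument then applies to the $B_j$. Conversely, if (12) holds, then $\Phi\in I_{3\mu}$, and so $\Phi\in RI_{3\mu}^\circ$ by (10). Put

$$Y^\circ=\sum_i\omega_i\mathcal M+RI_{3\mu}^\circ,\qquad Y=\sum_i\omega_i\mathcal M+I_{3\mu}.$$

We have shown that $N\in S$ implies $a_N\in Y^\circ$, and that $a_N\in Y$ implies $N\in S$.

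The pair $(Y^\circ,Y)$ is representable by Lemma 13, Corollary 14 and Proposition 11. Take $(r,b,\gamma)$ from that proposition. The coefficients of $f_{r,b(a)}$ are affine in $a$, so $(1+N^2W^2)f_{r,b(a_N)}$ has coefficients in $K_0[N]$. We obtain $f_N$ by clearing denominators. These factors are nonzero for every integer $N$, so they do not affect ranks.

By Lemma 1, $\operatorname{rk}f_N=r$. If $N\in S$, then the rank is $r$ over $K_0$, and hence over $\mathbb K$. Conversely, suppose that $f_N$ has a decomposition of length $r$ over $\mathbb F(u,v)$. The existence of one with given degrees in $u,v$ is an existential sentence with rational coefficients. It holds in a real closure of $\mathbb F$, so it holds in $\mathbb R$ by Tarski's theorem. Thus $\operatorname{rk}_Kf_N=r$, which gives $a_N\in Y$ and $N\in S$. ∎

**Corollary 17.** *There is a degree $D$ with the following property. Let $\mathbb K$ be a rational function field over $\mathbb Q$ or $\mathbb R$ in the variables $u,v$ and possibly others. No algorithm decides whether $\operatorname{rk}_{\mathbb K}f=\operatorname{rk}f$ for binary forms $f$ of degree $D$ with coefficients in $\mathbb Z[u,v]$. Neither $\operatorname{rk}_{\mathbb K}f$ nor the algebraic degree of these forms over $\mathbb K$ is computable.*

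*Proof.* Apply Theorem 16 to a computably enumerable set that is not computable. ∎

### 4.2. Bit complexity over the rationals

Lemma 7 gives no polynomial bound on the number of points, so it does not give a polynomial reduction. We instead form clusters over $\mathbb Q_{17}$ and obtain rational points from Proposition 4. From now on $\nu$ is the $17$-adic valuation.

We use Hensel's lemma in the following form.

**(H)** Let $\ell$ be a prime and let $\tau\in\mathbb Z_\ell^m$ have distinct entries. Let $e$ exceed twice the $\ell$-adic valuation of the Jacobian $m!\prod_{i<j}(\tau_j-\tau_i)$. Then there is a $1$-Lipschitz map $\xi\mapsto\tau(\xi)$ from $\mathbb Z_\ell^m$ to itself such that $p_l(\tau(\xi))=p_l(\tau)+\ell^e\xi_l$ for $l\le m$.

A solution of (2) is nonsingular as soon as it has $k$ distinct entries.

#### 4.2.1. Two local lemmas

The first lemma replaces (4). It uses the kind of congruence obstruction that appears in the Hilbert–Kamke problem (Arkhipov, 1984).

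**Lemma 18.** *Let $z\in\mathbb Q_{17}^r$ and $17^h>r$. If $\nu(p_l(z))\ge le$ for $1\le l\le16h^2$, then $\nu(z_i)>e-h$ for all $i$.*

*Proof.* Suppose not, and rescale $z$ so that its least valuation is $0$. The given power sums become divisible by $17^h$. So $Q[z]\equiv0\bmod17^h$ for $Q=(1-(1-X^{16})^h)^h$. But $Q[z]$ is congruent to the number of units among the $z_i$, which lies between $1$ and $r$. ∎

The second lemma provides a binary choice. For an integer $H\ge1$, put

$$F_0=6X^5-15X^4+10X^3,\qquad F=F_0-10\cdot17^{2H}X(1-X)(1-2X).$$

We have $F(1-X)=1-F(X)$, and likewise for $F_0$. For $a\in\{0,1\}$, let $\tau^a$ be the tuple of roots of $F-a$. Then $p_l(\tau^1)=p_l(\tau^0)$ for $l\le4$, and $p_5(\tau^1)=p_5(\tau^0)+\frac56$.

**Lemma 19.** *Each $\tau^a$ consists of five distinct elements of $\mathbb Z_{17}$. Moreover, let $\tau\in\mathbb Z_{17}^5$.*

*(a) If $p_l(\tau)\equiv0\bmod17$ for $l\le4$, then $\tau\equiv0\bmod17$.*

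*(b) If $p_l(\tau)\equiv p_l(\tau^0)\bmod17^H$ for $l\le4$, then $p_5(\tau)\equiv p_5(\tau^a)\bmod17^H$ for some $a\in\{0,1\}$.*

*Proof.* Modulo $17$, the polynomial $F$ has the simple roots $5$ and $6$, and $F(17^HX)/17^{3H}\equiv10(X^3-X)$. Hensel's lemma gives five distinct roots of $F$. The symmetry gives those of $F-1$.

(a) The reductions of the $\tau_i$ are the roots of a polynomial $X^5-\alpha$. The fifth power map is bijective on $\mathbb F_{17}$, so they are all equal. Their sum is zero, so they vanish.

(b) By Newton's identities, $G=6\prod_i(X-\tau_i)$ is congruent to $F_0-a$ modulo $17^H$, where $a=-G(0)$. We must show that $a\equiv0$ or $1\bmod17^H$. The values of $F_0$ at $0,1,\dots,16$, modulo $17$, are

$$0,1,15,3,3,0,0,2,4,9,14,16,1,1,15,15,3.$$

No value occurs five times, so $G$ has a multiple root modulo $17$. Since $F_0'=30X^2(X-1)^2$, we get $a\equiv0$ or $1\bmod17$. By symmetry we may assume the former.

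Suppose that $e=\nu(a)<H$. The Newton polygon of $G$ gives three roots of valuation $e/3$, which must be an integer. The reduction of $G(17^{e/3}X)/17^e$ then splits over $\mathbb F_{17}$, and it equals $10X^3-\alpha$ with $\alpha\ne0$. This is impossible, because that polynomial is separable and cubing is bijective on $\mathbb F_{17}$. ∎

#### 4.2.2. The reduction over $\mathbb Q_{17}$

We start from SUBSET SUM, which is NP-complete (Karp, 1972). Given positive integers $c_1,\dots,c_n,c$, it asks for $a\in\{0,1\}^n$ with $\sum_ja_jc_j=c$.

We may assume that $n$ exceeds any fixed constant, that $n+1$ is a power of $17$, and that $17\nmid c_j$ for all $j$. Indeed, given $n'$ items, choose such an $n\ge2n'$ with $n=O(n')$. Replace each $c_j$ by $(n+1)c_j+1$, add $n-n'$ items equal to $1$, and replace $c$ by $(n+1)c+n'$.

Put $k_0=5n^2$, $k=k_0+4n$ and $r=k^3$. Let $h$ and $H$ be the least integers with $17^h>r$ and $17^H>c+\sum_jc_j$. Since $n$ is large, $16(n+1)h^2\le k_0$.

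We use one more integer parameter $s$, and we put $g=(2k_0-1)s$. We write $O^*(1)$ for quantities bounded by a polynomial in the input size, independently of $s$. By Cramer's rule, this covers the bitsize of the interpolation bases below. We take $s$ to be a fixed polynomial in the input size that dominates all such quantities.

Define $A\in V_k$ by $A'=X^{k_0-1}\prod_{j=1}^n(X-j)^4$. For $1\le j\le n$, put

$$\kappa_j=\tfrac56T_{j,5}(A)=\tfrac16\,j^{k_0-5}\big(j!\,(n-j)!\big)^4.$$

All the $\binom nj$ are $17$-adic units. So $c_j(n!)^4/\kappa_j$ has valuation divisible by $5$, and hence it is a fifth power in $\mathbb Q_{17}$. Put $\delta=(n!)^417^{5g}$. By Hensel lifting we compute, in polynomial time, rational numbers $\epsilon_j$ with

$$\kappa_j\epsilon_j^5\in\delta\,(c_j+17^s\mathbb Z_{17}). \tag{13}$$

They satisfy $g-O^*(1)\le\nu(\epsilon_j)\le g$. Put $\epsilon_0=17^{10s}$, so that

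$$\nu(\epsilon_0^{k_0-1})=5g-5s,\qquad \nu(\epsilon_0^{k_0})=5g+5s. \tag{14}$$

Let $t^*$ be the concatenation of $\epsilon_0\cdot(1,2,\dots,r-5n)$ and the clusters $j+\epsilon_j\tau^0$, $1\le j\le n$. Put $b_l^*=p_l(t^*)$ for $l<k$, and $b_k^*=p_k(t^*)+k\delta c$. These numbers lie in $\mathbb Q\cap\mathbb Z_{17}$, and Newton's identities compute them in polynomial time.

**Proposition 20.** *Let $b\equiv b^*\bmod17^{6g}$. If (2) has a solution in $\mathbb Q_{17}^r$, then the instance of SUBSET SUM is solvable. If the instance is solvable, then (2) has a nonsingular solution in $\mathbb Q_{17}^r$.*

*Proof.* Let $\Psi$ be the linear form on $V_k$ with $\Psi(X^l)=b_l-p_l(t^*)$. The system (2) says that

$$Q[t]-Q[t^*]=\Psi(Q)\qquad(Q\in V_k). \tag{15}$$

The number $\Psi(A)-\delta c$ has valuation at least $6g-O^*(1)$. So does $\Psi(Q)$ for each interpolation polynomial $Q\in V_{k-1}$ used below.

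*Soundness.* Let $t$ be a solution, and put $Z=\prod_{j=0}^n(X-j)$. For $l\le16h^2$, the polynomial $Z^l$ lies in $V_{k-1}\cap\mathbb Z[X]$, and $10sl\le6g$. So (15) gives $\nu(Z^l[t])\ge10sl$.

Apply Lemma 18 to the numbers $Z(t_i)$. It shows that each $t_i$ satisfies $\nu(t_i-j)\ge10s-O^*(1)$ for some $j\in\{0,\dots,n\}$. Apply (15) to the Lagrange polynomial of a node $j\ge1$ among the nodes $0,\dots,n$. The number of entries near $j$ is then $5$ modulo $17^h$, so it equals $5$. Write this cluster as $j+\zeta_j$.

Let $\rho_j$ be the least valuation of an entry of $\zeta_j$. Let $\rho$ be the least of all the $\rho_j$ and $\nu(\epsilon_j)$ with $j\ge1$. Then $10s-O^*(1)\le\rho\le g$. Use (3), (14) and (15) with the dual basis of $V_{k-1}$ for $m_0=k_0-1$ and $m_1=\dots=m_n=4$. This gives

$$\nu\big(p_l(\zeta_j)-\epsilon_j^lp_l(\tau^0)\big)\ge5\rho-O^*(1)\qquad(j\ge1,\ l\le4). \tag{16}$$

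Suppose that $\rho_j<\nu(\epsilon_j)$. By Lemma 19(a), the left side of (16) equals $l\rho_j$ for some $l\le4$. Hence $4\rho_j\ge5\rho-O^*(1)$. This is impossible if $\rho_j=\rho$. So $\rho$ is one of the $\nu(\epsilon_i)$, and $\rho\ge g-O^*(1)$. The inequality is then impossible for every such $j$, since $\rho_j<g$.

Therefore $\tau_j=\zeta_j/\epsilon_j$ is integral for each $j\ge1$. By (16) it satisfies the hypothesis of Lemma 19(b), which gives some $a_j\in\{0,1\}$. Take $Q=A$ in (15) and divide by $\delta$. By (3), (13) and (14), we get $\sum_ja_jc_j\equiv c\bmod17^H$. The choice of $H$ makes this an equality.

*Completeness.* Let $\sum_ja_jc_j=c$. Replace the cluster of $t^*$ at each $j\ge1$ by $j+\epsilon_j\tau^{a_j}$. Apply (H), with a common $e=O^*(1)$, to each $\tau^{a_j}$ and to the first $k_0-1$ entries of $(1,\dots,r-5n)$. Call the parameters $\xi_{j,l}$, and set $\xi_{j,5}=0$ for $j\ge2$.

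There remain $k$ parameters. Let $(Q_{j,l})$ be the basis of $V_k$ dual to the corresponding forms $T_{j,l}$. In particular $Q_{1,5}=A/T_{1,5}(A)$. By (3), the system (15) becomes

$$17^e\epsilon_j^l\,\xi_{j,l}=\Big(\Psi(Q_{j,l})-\frac56\sum_{i=1}^na_i\epsilon_i^5T_{i,5}(Q_{j,l})\Big)-R_{j,l}(\xi).$$

Here $R_{j,l}$ collects the terms of order at least $k_0$ at $0$ and of order at least $6$ at the other centres. It is $17^{5g+s}$ times a $1$-Lipschitz map into $\mathbb Z_{17}$.

For $(j,l)\ne(1,5)$, the coefficient on the left has valuation at most $5g-5s+O^*(1)$, and the bracket has valuation at least $5g-O^*(1)$. For $(j,l)=(1,5)$, the coefficient has valuation at most $5g+O^*(1)$. The bracket then has valuation at least $5g+s-O^*(1)$, by (13) and $\sum_ja_jc_j=c$.

Dividing by the coefficients therefore gives a contraction of $\mathbb Z_{17}^k$. Its fixed point solves (2). At least $k$ distinct entries of the cluster at $0$ have not moved, so the solution is nonsingular. ∎

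#### 4.2.3. From local to rational solutions

**Lemma 21.** *In polynomial time we can find $b\in\mathbb Q_{>0}^k$, with $b\equiv b^*\bmod17^{6g}$, such that (2) has nonsingular solutions over $\mathbb R$ and over $\mathbb Q_\ell$ for every prime $\ell\ne17$.*

*Proof.* Put $\tilde b_l=p_l(1,2,\dots,r)$. We move only the first $k$ entries of this tuple. By (H) there is an $e=O^*(1)$ such that, for each prime $\ell\le k^4$, every $b\equiv\tilde b\bmod\ell^e$ has a nonsingular $\ell$-adic solution.

For a suitable $e=O^*(1)$, the same holds over $\mathbb R$ whenever $|b_l-\tilde b_l|\le2^{-e}$ for all $l$. Indeed, consider the monic polynomial of degree $k$ whose roots have the power sums $b_l-p_l(k+1,\dots,r)$. By Newton's identities it is close enough to $\prod_{i=1}^k(X-i)$ to alternate in sign at $\frac12,\frac32,\dots,k+\frac12$.

Let $M$ be the product of $17^{6g}$ and of the $\ell^e$ with $\ell\le k^4$, $\ell\ne17$. By the Chinese remainder theorem, all our congruences on $b_l$ define one class modulo $M$. Put $z_0=1+2^eM$. Choose an integer $z_l$ in that class with $|z_l-z_0\tilde b_l|\le M$, and put $b_l=z_l/z_0$. This $b$ meets all the conditions so far.

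Finally, let $\ell>k^4$. Scaling the unknowns by a power of $\ell$, we may assume that $b\in\mathbb Z_\ell^k$. By Weil (1948), the exponential sum over $\mathbb F_\ell$ of a nonconstant polynomial of degree at most $k$ has modulus at most $k\sqrt\ell$. So (2) has at least

$$\ell^{r-k}-(k\sqrt\ell)^r\ge\ell^{r-k}-\ell^{3r/4}$$

solutions modulo $\ell$. At most $\ell^kk^r\le\ell^{k+r/4}$ tuples have fewer than $k$ distinct entries. Since $r=k^3$, some solution is nonsingular, and it lifts to $\mathbb Z_\ell$. ∎

**Theorem 22.** *Given the list of all coefficients of a form $f\in\mathbb Z[x,y]$, written in binary, it is NP-hard to decide whether $\operatorname{rk}_{\mathbb Q}f=\operatorname{rk}f$. The reduction is deterministic and many-one. In particular, computing the rank of $f$ over $\mathbb Q$, or its algebraic degree, is NP-hard.*

*Proof.* Take $b$ from Lemma 21, and let $f$ be $f_{r,b}$ with denominators cleared. We can compute $f$ in polynomial time, and $\operatorname{rk}f=r$. If $\operatorname{rk}_{\mathbb Q}f=r$, then the instance of SUBSET SUM is solvable, by Lemma 1 and Proposition 20.

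Conversely, suppose that the instance is solvable. By Proposition 20 and Lemma 21, the system

$$z_0(x_1^l+\dots+x_r^l)-z_lx_0^l=0\qquad(1\le l\le k)$$

has nonsingular solutions at every place. By Proposition 4(b), its number of integer solutions in $[-B,B]^{r+1}$ has order $B^{r+1-k(k+1)/2}$.

Consider the solutions with $x_i=x_j$ for a given pair $1\le i<j\le r$. Fix $x_0$, the common value, and all but $2k(k+1)$ of the other unknowns. Proposition 4(a) shows that there are $O(B^{r-k(k+1)/2+\varepsilon})$ such solutions in total. Hence some solution has $x_1,\dots,x_r$ distinct. The equation with $l=2$ forces $x_0\ne0$. So $t_i=x_i/x_0$ solves (2), and $\operatorname{rk}_{\mathbb Q}f=r$ by Lemma 1. ∎
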